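# ESTIMATING A DISCRETE LOG-CONCAVE DISTRIBUTION REQUIRES SUPEREXPONENTIALLY MANY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the worst-case sample size needed to estimate an extendible-log-concave probability mass function on $\mathbb Z^d$. For any fixed squared Hellinger risk in $(0,1)$, it lies between $(cd)^{d/2}$ and $(Cd)^d$, with constants depending only on that risk. The lower bound holds even for uniform distributions. On a grid with $L=o(\sqrt d)$ values per coordinate, the sample size is $L^de^{o(d)}$, just as it is with no shape constraint. The upper bound is achieved by a test-based estimator. It is also achieved by the maximum likelihood estimator when the support is finite, up to a factor polylogarithmic in the size of the support. For strongly log-concave mass functions, we show that the exponent $d/2$ is exact.

*Key words and phrases:* Curse of dimensionality, lattice polytope, log-concave, maximum likelihood estimation, minimax lower bound, probability mass function estimation.

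## 1. Introduction

### 1.1. Log-concavity and the dimension

Jankowski and Tian (2018) introduced the class $\mathcal P_0$ of extendible-log-concave (eLC) probability mass functions (PMFs) on $\mathbb Z^d$, generalizing the univariate model of Balabdaoui et al. (2013). They established consistency of the maximum likelihood estimator (MLE). In simulations with $d=2$, they found it to be much more accurate than the empirical PMF. We ask how far these conclusions can be strengthened. Can consistency be made uniform over the class, at what sample size, and how much of the advantage over the empirical PMF survives as $d$ grows?

For log-concave densities on $\mathbb R^d$, $d\ge2$, Kim and Samworth (2016) proved a lower bound of order $n^{-2/(d+1)}$ on the squared Hellinger risk. Kur, Dagan and Rakhlin (2019) obtained it with an absolute constant, so that a small fixed risk requires $e^{\Omega(d)}$ observations. Diakonikolas, Kane and Stewart (2017) showed that $O(d/\varepsilon)^{(d+5)/2}\log^2(1/\varepsilon)$ observations suffice for total variation error $\varepsilon$.

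On the lattice, an exponential lower bound is immediate, since every PMF on $\{0,1\}^d$ is eLC. We know of no superexponential minimax lower bound in either setting. The closest work on the lattice is that of Pafis (2026), who shows that the expected mass outside the convex hull of an eLC sample is $O_d(n^{-2/(d+1)})$. His proof starts from a bound on the number of vertices of a lattice polytope. Such bounds go back to Andrews (1963). In the version of Averkov et al. (2017), a lattice polytope with $k\ge1$ non-vertex lattice points has at most $(3d)^{5d}k^{(d-1)/(d+1)}$ vertices. This puts the vertices in the minority only once $\log k$ is of order $d^2\log d$.

### 1.2. Results

In this work, we show that the logarithm of the minimax sample size, at fixed accuracy, has exact order $d\log d$.

The reason is geometric. If all lattice points of a polytope are vertices, there are at most $2^d$ of them, by parity. In Section 2, we construct polytopes with $(cd)^{d/2}$ lattice points, 99% of which are vertices. Any set of vertices can be deleted without violating the shape constraint, and this gives the lower bounds of Section 3. Conversely, an entropy argument shows that vertices are in the minority as soon as there are $(Cd)^d$ lattice points. In Section 4, we turn this into uniform risk bounds.

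For the full class, we do not determine the coefficient of $d\log d$, which our bounds place between $1/2$ and $1$. For strongly log-concave PMFs, it is $1/2$.

## 2. Discrete Log-Concavity in Growing Dimensions

Throughout, $d\ge2$. The letters $c,C$ denote positive constants that may change between occurrences, and they are absolute unless subscripted. We write $|S|$ for cardinality, $\|\cdot\|$ for the Euclidean norm, and $G_L=\{0,\dots,L-1\}^d$.

A PMF $p$ on $\mathbb Z^d$ is **eLC** if $-\log p$ is the restriction of a closed convex function $\mathbb R^d\to\mathbb R\cup\{+\infty\}$ (Jankowski and Tian (2018, Definition 1 and Lemma 1)). A finite set $S\subset\mathbb Z^d$ is **convex-extendible** if $S=\mathbb Z^d\cap\operatorname{conv}S$. Its **vertices** are those of $\operatorname{conv}S$. Superlevel sets of an eLC PMF at positive levels are finite and convex-extendible.

**Definition 1.** *For $t\ge0$, let $\mathcal P_t$ be the class of eLC PMFs such that*
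$$p(z)^2\ge e^t\,p(z+v)\,p(z-v)\qquad\text{for all }z,v\in\mathbb Z^d,\ v\ne0 .$$
*Let $\mathcal P_t(L)$ consist of those supported in $G_L$. For $t>0$, we call these PMFs **strongly log-concave**.*

When $t=0$ the inequality is automatic, so $\mathcal P_0$ is the whole eLC class.

### 2.1. Supports with many vertices

Let $\psi(\eta)=\eta\{3+\log(1/\eta)\}$.

**Proposition 1.** *Let $L\ge2$ be an integer, $t\ge0$, $0<\eta\le1/2$ and $0<\rho<1$. Put $J=\lceil2L^2/\eta\rceil$ and*
$$M=d^{-1}L^{d-1}e^{-d\psi(\eta)}\{(1-\rho)e^{-t}\}^J. \tag{2.1}$$
*There are a PMF $g\in\mathcal P_t(L)$, uniform if $t=0$, and a set $V$ of vertices of its support, such that*

1. *$g(V)\ge\rho$, and $g$ takes a constant value $g_V\le1/M$ on $V$;*
2. *deleting any proper subset of $V$ from the support, and renormalizing, gives a member of $\mathcal P_t(L)$.*

The construction combines the spheres of Behrend (1946) with a sublattice that has no short vectors, chosen by a Gilbert–Varshamov argument. On such a sublattice, an entire spherical shell is in convex position.

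### 2.2. Large supports have few vertices

Let $H$ denote Shannon entropy. For a random vector $X$ in $\mathbb Z^d$, put $H_q=H(X\bmod q)$, where the reduction is coordinatewise. Each residue class modulo $q$ splits into $2^d$ classes modulo $2q$, so
$$H_{2q}-H_q\le d\log2. \tag{2.2}$$

**Lemma 1.** *Suppose that $H(X)<\infty$, and let $1\le j<q$ be integers. Draw a residue class from the law of $X\bmod q$. Then draw $Z,T$ independently from the law of $X$ conditioned on that class. The lattice point $W=Z+j(T-Z)/q$ satisfies*
$$H(W)\ge H(X)-(H_q-H_{q-j}).$$

Producing lattice points from congruent pairs is classical (Bell (1977)). The role of the lemma is to show that the new points are spread almost as widely as the old ones. For $0<\delta<1$, write $N_\delta=2(6d/\delta)^d$.

**Proposition 2.** *A finite convex-extendible set $S\subset\mathbb Z^d$ has at most $\delta|S|+N_\delta$ vertices.*

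It follows that convex-extendible sets can be approximated in counting measure by polyhedra with few facets. No roundness assumption is needed.

**Proposition 3.** *Let $B\subset S$ be finite convex-extendible sets, let $0<\delta\le1/4$, and let $K\ge1$ be an integer. There is an intersection $U$ of at most $K$ open half-spaces such that $B\subset U$ and*
$$|(U\cap S)\setminus B|\le4\delta|B|+16N_\delta|S|/K .$$

## 3. Minimax Lower Bounds

Let $X_1,\dots,X_n$ be independent with PMF $p_0$, and let
$$h^2(p,p')=\frac12\sum_z\{\sqrt{p(z)}-\sqrt{p'(z)}\}^2\in[0,1].$$
For a class $\mathcal P$, define
$$\mathcal R_n(\mathcal P)=\inf_{\check p}\sup_{p_0\in\mathcal P}E\,h^2(\check p,p_0),\qquad n^*(\varepsilon,\mathcal P)=\inf\{n\ge1:\mathcal R_n(\mathcal P)\le\varepsilon\}.$$
The first infimum is over all PMF-valued estimators, log-concave or not.

**Theorem 1.**

1. *If $d\ge4$ and $0<\varepsilon\le1/128$, then*
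$$n^*(\varepsilon,\mathcal P_0)\ge(cd/\varepsilon)^{(d-1)/2}.$$
2. *If $t\ge0$, $0<\varepsilon<1$ and $L\ge\sqrt d$, then*
$$n^*(\varepsilon,\mathcal P_t(L))\ge(c_{t,\varepsilon}d)^{d/2}.$$
3. *Fix $t\ge0$ and $0<\alpha<1/2$. For all sufficiently large $d$ and all $n\le d^{(1/2-\alpha)d}$,*
$$\mathcal R_n(\mathcal P_t)\ge1-\exp(-d^\alpha).$$
4. *Fix $t\ge0$ and $0<\varepsilon<1$. If $d\to\infty$ and $2\le L=o(\sqrt d)$, then*
$$n^*(\varepsilon,\mathcal P_t(L))^{1/d}/L\to1 .$$

*When $t=0$, all four statements hold even if $p_0$ is known to be uniform on its support.*

Part 3 says that, at these sample sizes, every estimator is nearly singular to some true eLC distribution. Part 4 limits the comparison with the empirical PMF $\overline p_n$, which has risk at most $\varepsilon$ for every distribution on $G_L$ once $n\ge L^d/\varepsilon^2$. When $L=o(\sqrt d)$, neither the MLE nor any other method can use log-concavity to reduce the base $L$ by a constant factor.

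**Remark 1** (Densities). The construction is specific to the lattice. Removing extreme points from a convex body does not change its uniform distribution, whereas here the vertices carry most of the mass. Theorem 1 makes no claim about densities.

## 4. Maximum Likelihood Estimation and Uniform Bounds

### 4.1. The full class

Let $\widehat p_n$ be the MLE over $\mathcal P_0$ (Jankowski and Tian (2018, Proposition 4)). We also consider an estimator built from pairwise tests, in the manner of Devroye and Lugosi (2001) and Baraud (2021). With the convention $0/0=1/2$, put
$$T_n(p)=\sup_{p'\in\mathcal P_0}\sum_z\{\overline p_n(z)-p(z)\}\frac{p'(z)}{p'(z)+p(z)}.$$
Choose $\widetilde p_n\in\mathcal P_0$ with $T_n(\widetilde p_n)\le\inf_{\mathcal P_0}T_n+1/n$.

**Theorem 2.** *Let $p_0\in\mathcal P_0$ and $0<\varepsilon<1$.*

1. *If $n\ge(Cd/\varepsilon)^{d+4}$, then $E\,h^2(\widetilde p_n,p_0)\le\varepsilon$.*
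2. *If the support of $p_0$ has at most $N$ points and $n\ge(Cd/\varepsilon)^{d+4}\log^4(3N)$, then $E\,h^2(\widehat p_n,p_0)\le\varepsilon$.*

Part 1 places no condition on the support or the moments of $p_0$. With Theorem 1, it gives
$$c\,d\log(d/\varepsilon)\le\log n^*(\varepsilon,\mathcal P_0)\le C\,d\log(d/\varepsilon)$$
for all $d$ above an absolute constant and all $\varepsilon\le1/128$.

Part 2 shows that the MLE attains this order on $G_L$ whenever $\log L\le e^d$, since the logarithmic factor is then absorbed into $C^{d+4}$. Our analysis of the likelihood through superlevel sets follows the strategy used for densities by Carpenter et al. (2018) and Kur, Dagan and Rakhlin (2019). Proposition 3 takes the place of their volume approximations.

### 4.2. Strongly log-concave distributions

Under strong log-concavity, Lemma 1 can be applied with a modulus of order $\sqrt d$ instead of $d$. This matches the lower bound.

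**Theorem 3.** *Let $t>0$ and $0<\varepsilon<1$. Every $p_0\in\mathcal P_t$ gives mass at least $1-\varepsilon$ to a set of at most $\{2+\sqrt{6d/(t\varepsilon)}\}^d$ points. Moreover,*
$$(c_{t,\varepsilon}d)^{d/2}\le n^*(\varepsilon,\mathcal P_t)\le(C_{t,\varepsilon}d)^{d/2},$$
*and the upper bound is achieved by the empirical PMF.*

## Appendix A. Proofs for Section 2

**Proof of Proposition 1.** *The sublattice.* Let $s=\eta d$, and let $\beta\ge1$ be the number of $x\in\mathbb Z^d$ with $\|x\|^2<s$. Then
$$\beta\le\eta^{-s}\Big(\sum_{k\in\mathbb Z}\eta^{k^2}\Big)^d\le\eta^{-\eta d}\Big(\frac{1+\eta}{1-\eta}\Big)^d\le e^{d\psi(\eta)}.$$
If $a$ is uniform on $\{1,\dots,\beta\}^d$ and $x\ne0$, then $a^Tx=0$ with probability at most $1/\beta$. Hence some $a$ is orthogonal to none of the $\beta-1$ nonzero vectors just counted.

For this $a$, the function $a^Tz$ takes at most $d\beta L$ values on $G_L$. One of its level sets $S\subset G_L$ therefore satisfies
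$$|S|\ge d^{-1}L^{d-1}e^{-d\psi(\eta)}.$$
The set $S$ is convex-extendible, and $\|y-z\|^2\ge s$ for distinct $y,z\in S$.

*The weights.* Put $\kappa(z)=\lceil2\|z\|^2/s\rceil\in\{0,\dots,J\}$ and $F=t\kappa$. Thus $F(z)=2t\|z\|^2/s+\theta(z)$, where $0\le\theta\le t$. For $z\in S$, define
$$\ell_z(x)=F(z)+(4t/s)z^T(x-z).$$
For $y\in S\setminus\{z\}$,
$$F(y)-\ell_z(y)=(2t/s)\|y-z\|^2+\theta(y)-\theta(z)\ge0 .$$
So the convex function $\max_{z\in S}\ell_z$ agrees with $F$ on $S$. Also, if $z\pm v\in S$ with $z,v\in\mathbb Z^d$ and $v\ne0$, then
$$F(z+v)+F(z-v)-2F(z)\ge4t\|v\|^2/s-2t\ge t .$$
Let $S'\subset S$ be any nonempty convex-extendible set. Setting $\max_z\ell_z$ equal to $+\infty$ outside $\operatorname{conv}S'$ shows that the PMF proportional to $e^{-F}1_{S'}$ belongs to $\mathcal P_t(L)$.

*The shell.* Let $S_i=\{z\in S:\kappa(z)\le i\}$ and $\Sigma_i=\sum_{z\in S_i}e^{-F(z)}$, with $\Sigma_{-1}=0$. Let $j\le J$ be the largest index such that $\Sigma_j>0$ and $\Sigma_{j-1}\le(1-\rho)\Sigma_j$. It exists, because the first nonempty $S_i$ qualifies. By maximality,
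$$\Sigma_j\ge(1-\rho)^J\Sigma_J\ge\{(1-\rho)e^{-t}\}^J|S|\ge M .$$
Take $g=e^{-F}1_{S_j}/\Sigma_j$ and $V=S_j\setminus S_{j-1}$. The set $S_j$ is convex-extendible, and property 1 holds.

Suppose that some $z\in V$ were a convex combination $\sum_i\lambda_iy_i$ of other points of $S_j$. Then
$$\frac{js}2\ge\sum_i\lambda_i\|y_i\|^2=\|z\|^2+\sum_i\lambda_i\|y_i-z\|^2>\frac{(j-1)s}2+s,$$
which is impossible. Thus $V$ consists of vertices. Deleting vertices preserves convex-extendibility, which gives property 2. ∎

**Proof of Lemma 1.** Both $Z$ and $T$ have the law of $X$, and $H(Z,T)=2H(X)-H_q$. The pairs $(Z,T)$ and $(W,T)$ determine each other.

Since $(T-Z)/q\in\mathbb Z^d$, we have $T\equiv W$ modulo $q-j$. Therefore
$$H(T\mid W)\le H(T\mid T\bmod(q-j))=H(X)-H_{q-j}.$$
Now use $H(W)=H(W,T)-H(T\mid W)$. ∎

We use twice below the Gibbs inequality $H(W)\le E\{-\log\pi(W)\}$, valid for every PMF $\pi$.

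**Proof of Proposition 2.** Assume that $S$ is nonempty. Let $V$ be its vertex set, let $\rho=|V|/|S|$, and let $X$ be uniform on $S$. Put $Q=\lceil2d/\delta\rceil$. By (2.2), some $q\in\{Q+1,\dots,2Q\}$ has $H_q-H_{q-1}\le d/Q$. Lemma 1 with $j=1$ gives an $S$-valued $W$ with
$$H(W)\ge\log|S|-d/Q .$$

If $Z\ne T$, then $W$ lies strictly between two points of $S$, so $W\notin V$. The probability that $Z=T$ is the number of residue classes meeting $S$, divided by $|S|$. Hence $\Pr(W\in V)\le q^d/|S|$.

The Gibbs inequality, with $\pi$ proportional to $\exp(-1_V)$ on $S$, gives
$$H(W)\le\frac{q^d}{|S|}+\log|S|+\log\{1-(1-e^{-1})\rho\}\le\frac{q^d}{|S|}+\log|S|-\frac\rho2 .$$
Comparing the two bounds,
$$|V|\le(2d/Q)|S|+2(2Q)^d\le\delta|S|+N_\delta. \qquad∎$$

Call $z\in S$ **$b$-shallow** if some closed half-space contains $z$ and fewer than $b$ points of $S$. Pafis (2026) also passes from a vertex bound to a bound on shallow points. We need the following version, with explicit constants.

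**Lemma A.1.** *For $b>0$, a finite convex-extendible set $S$ has at most $2\delta|S|+8bN_\delta$ points that are $b$-shallow.*

*Proof.* There are none if $b\le1$. Otherwise, choose a prime $q\in[2b,4b]$, and colour each $z\in S$ by $a^Tz\bmod q$, with $a$ uniform on $\{0,\dots,q-1\}^d$.

Each nonempty colour class is the intersection of $\operatorname{conv}S$ with a coset of a full-rank sublattice. Proposition 2 applies to it after an affine change of coordinates. The classes thus have at most $\delta|S|+qN_\delta$ vertices in total.

Let $z$ be $b$-shallow, with half-space $\Gamma$. No other $y\in S\cap\Gamma$ is congruent to $z$ modulo $q$, since the segment from $z$ to $y$ would then contain $q+1>b$ points of $S\cap\Gamma$. Each such $y$ therefore has the colour of $z$ with probability $1/q$.

So, with probability at least $1/2$, the point $z$ is the only one of its colour in $\Gamma$. It is then a vertex of its class. Taking expectations proves the lemma. ∎

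**Proof of Proposition 3.** Assume that $S$ is nonempty, put $b=|S|/K$, and start with $U=\mathbb R^d$. As long as some closed half-space is disjoint from $B$ and contains at least $b$ points of $U\cap S$, remove it from $U$. This stops after at most $K$ steps.

Every remaining $z\in(U\cap S)\setminus B$ lies outside $\operatorname{conv}B$, and hence in a closed half-space disjoint from $B$. It is therefore $b$-shallow in the convex-extendible set $U\cap S$. If there are $x$ such points, Lemma A.1 gives
$$x\le2\delta(|B|+x)+8bN_\delta.$$
The claim follows, as $2\delta\le1/2$. ∎

## Appendix B. Proofs for Section 3

**Lemma B.1.** *In the setting of Proposition 1, the following hold.*

1. *If $\rho M\ge2$ and $n\le M/8$, then $\mathcal R_n(\mathcal P_t(L))\ge\rho/32$.*
2. *If $\rho=1-r^{-2}$ for an integer $r\ge2$, and $1\le n\le M/(2r^2)$, then $\mathcal R_n(\mathcal P_t(L))\ge1-3/\sqrt r$.*

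*Proof.* In case 1, put $r=2$. In both cases $|V|\ge\rho M\ge r$. Form $k=\lfloor|V|/r\rfloor\ge|V|/(2r)$ disjoint groups of $r$ points of $V$. Independently keep one uniformly chosen point from each group, delete the rest of $V$, and renormalize $g$. This defines a random $p_0\in\mathcal P_t(L)$, which is uniform on its support if $t=0$. We bound the Bayes risk under this prior.

The normalizing constant $D=1-g(V)+kg_V$ is deterministic and lies in $[1/(2r),1]$. Each kept point has probability $w=g_V/D$, and
$$w\le\frac{2r}M,\qquad kw\ge\frac\rho{2r},\qquad1-kw\le2r(1-\rho).$$
A given group contains an observation with probability at most $nw$. The likelihood does not depend on the choices made in unobserved groups, so these choices remain uniform given the data.

In case 1, each group is unobserved with probability at least $1/2$. At each of the two points of such a group, $\sqrt{p_0}$ has posterior variance $w/4$. The group thus contributes at least $w/4$ to the posterior mean of $h^2(\check p,p_0)$, for any estimator $\check p$. The Bayes risk is at least $kw/8\ge\rho/32$.

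In case 2, let $A$ be the set of kept points in unobserved groups. Given the data, any fixed point belongs to $A$ with probability at most $1/r$. Hence
$$E\,\check p(A)\le1/r,\qquad E\,p_0(A^c)\le1-kw+nw\le3/r.$$
By the Cauchy–Schwarz inequality,
$$1-h^2(\check p,p_0)=\sum_z\sqrt{\check p(z)p_0(z)}\le\sqrt{\check p(A)}+\sqrt{p_0(A^c)} .$$
The right side has mean at most $(1+\sqrt3)/\sqrt r$. ∎

**Proof of Theorem 1.** In each part we choose the parameters in (2.1) and apply Lemma B.1.

*Part 1.* Take $t=0$, $\eta=1/2$, $\rho=64\varepsilon\le1/2$ and $L=\lceil\sqrt{d/\varepsilon}\rceil$. Then $J\le16d/\varepsilon$, so $(1-\rho)^J\ge e^{-2\rho J}\ge e^{-Cd}$. Hence
$$M\ge(c_1d/\varepsilon)^{(d-1)/2}$$
for an absolute $c_1\in(0,1)$. Put $c=c_1^3/4$.

If $cd/\varepsilon\le1$, the claim is trivial. Otherwise $c_1d/\varepsilon>4/c_1^2$, and since $d\ge4$,
$$\rho M\ge64c_1d\,(c_1d/\varepsilon)^{(d-3)/2}\ge2 .$$
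The risk is therefore at least $2\varepsilon$ for all $n\le M/8$. Finally, $M/8\ge(cd/\varepsilon)^{(d-1)/2}$.

*Part 2.* Fix $r=r(\varepsilon)$ with $1-3/\sqrt r>\varepsilon$, and take $\rho=1-r^{-2}$ and $\eta=1/2$. It suffices to treat $L=\lceil\sqrt d\rceil$. Then $J\le16d$, and so $M/(2r^2)\ge(c_{t,\varepsilon}d)^{d/2}$.

*Part 3.* Take $r=\lceil9\exp(2d^\alpha)\rceil$, $\rho=1-r^{-2}$, $\eta=1/2$ and $L=\lceil7d^{1/2-\alpha}\rceil$. Then
$$J(t+2\log r)=O(d^{1-\alpha})=o(d).$$
Since $\psi(1/2)<\log7$, for large $d$ we have
$$M/(2r^2)=L^de^{-d\psi(1/2)-o(d)}\ge d^{(1/2-\alpha)d}.$$

*Part 4.* Take $r$ and $\rho$ as in part 2, and $\eta=L/\sqrt d\to0$. Then $\psi(\eta)\to0$ and $J=\lceil2L\sqrt d\rceil=o(d)$. So $M/(2r^2)=L^de^{-o(d)}$, which gives the lower bound.

For the upper bound, note that for any PMF $p_0$ and any finite set $A$,
$$E\,h^2(\overline p_n,p_0)\le E\sum_z\{p_0(z)-\overline p_n(z)\}_+\le p_0(A^c)+\sqrt{|A|/n}. \tag{B.1}$$
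Take $A=G_L$. ∎

## Appendix C. Proofs for Section 4

Fix $p_0\in\mathcal P_0$. Write $P$ and $P_n$ for expectation under $p_0$ and $\overline p_n$. For $k\ge0$, put
$$u_k=2^{-k},\qquad S_k=\{p_0>u_k/2\},\qquad A_k=\{u_k/2<p_0\le u_k\},\qquad m_k=u_k|S_k| .$$
The sets $A_k$ partition the support, and $p_0(A_k)\le m_k\le2$.

**Lemma C.1.** *The PMF $p_0$ has finite entropy, and $\sum_k\sqrt{m_k}\le9\cdot2^d$. If its support has at most $N$ points, then*
$$\sum_k(k+1)\sqrt{m_k}\le C2^d\log(3N).$$

*Proof.* Let $\gamma$ be a residue class modulo 2 that meets the support. Let $z_\gamma$ maximize $p_0$ on $\gamma$, with value $\pi_\gamma$. The midpoints $(z+z_\gamma)/2$, for $z\in\gamma$, are distinct lattice points. Log-concavity therefore gives
$$\sum_{z\in\gamma}\sqrt{p_0(z)\pi_\gamma}\le1 .$$
In particular, $\sum_z\sqrt{p_0(z)}<\infty$, so the entropy is finite.

The same inequality gives $u_k|S_k\cap\gamma|\le\sqrt{2u_k/\pi_\gamma}$. Moreover, $S_k\cap\gamma$ is empty unless $u_k<2\pi_\gamma$. Hence
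$$\sum_k\sqrt{u_k|S_k\cap\gamma|}\le\frac{\sqrt2}{1-2^{-1/4}}<9.$$
Summing over $\gamma$ proves the second claim. For the third, use the second for $k\le2\log_2N$, and use $m_k\le2^{-k}N\le2^{-k/2}$ for larger $k$. ∎

**Lemma C.2.** *For $p\in\mathcal P_0$, define on the support of $p_0$*
$$f^{(1)}_p=\frac p{p+p_0},\qquad f^{(2)}_p=\log\Big(1+\frac p{p_0}\Big).$$
*Put $\Lambda_1=1$. For $i=2$, assume that the support has at most $N$ points, and put $\Lambda_2=\log(3N)$. Then, for $0<\delta\le1/4$ and $i=1,2$,*
$$E\sup_{p\in\mathcal P_0}(P_n-P)f_p^{(i)}\le40\delta+C2^d\Lambda_i\Big\{\frac{dN_\delta\log(n+1)}n\Big\}^{1/3}.$$

*Proof.* We have
$$f_p^{(i)}(z)=\int_0^11\{p(z)\ge v\}\,w_v(z)\,dv,$$
where $w_v=p_0/(v+p_0)^2$ for $i=1$, and $w_v=1/(v+p_0)$ for $i=2$. Let $\omega_k(v)$ be the maximum of $w_v$ on $A_k$, or zero if $A_k$ is empty. In both cases, $\omega_k(v)\le2/(v+u_k)$. The integral $I_k=\int_0^1\omega_k(v)\,dv$ is at most $2$ for $i=1$, and at most $2(k+1)$ for $i=2$.

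Fix an integer $K\ge1$, and define
$$\Delta_{k,v}=\sup_U(P_n-P)(w_v1_{U\cap A_k})\ge0,$$
where $U$ ranges over intersections of at most $K$ open half-spaces. By Sauer's lemma, these sets have at most $(n+1)^{(d+1)K}$ traces on the sample. Symmetrization, the maximal inequality for finitely many Rademacher sums, and Jensen's inequality give
$$E\Delta_{k,v}\le2\omega_k(v)\sqrt{2m_k(d+1)K\log(n+1)/n}. \tag{C.1}$$

For $v>0$, apply Proposition 3 to $B_{k,v}=S_k\cap\{p\ge v\}\subset S_k$. Since $w_v\ge0$ and $p_0\le u_k$ on $A_k$,
$$(P_n-P)(w_v1_{B_{k,v}\cap A_k})\le\Delta_{k,v}+\omega_k(v)\Big\{4\delta u_k|B_{k,v}|+\frac{16N_\delta m_k}K\Big\}. \tag{C.2}$$
On the right side, only $|B_{k,v}|$ depends on $p$. We bound its total contribution using $\log(1+x)\le\sqrt x$ and $\sum_{k:\,u_k<2p_0(z)}\sqrt{u_k}\le5\sqrt{p_0(z)}$:
$$\sum_k\int_0^1\omega_k(v)u_k|B_{k,v}|\,dv\le\sum_z\ \sum_{k:\,u_k<2p_0(z)}2u_k\log\Big(1+\frac{p(z)}{u_k}\Big)\le10\sum_z\sqrt{p(z)p_0(z)}\le10 .$$

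Now integrate (C.2) over $v$, sum over $k$, take the supremum over $p$, and take expectations. By (C.1) and $m_k\le2$,
$$E\sup_p(P_n-P)f_p^{(i)}\le40\delta+C\Big\{\frac{N_\delta}K+\sqrt{\frac{dK\log(n+1)}n}\Big\}\sum_kI_k\sqrt{m_k}.$$
By Lemma C.1, the last sum is at most $C2^d\Lambda_i$. To finish, take $K$ to be the ceiling of $[N_\delta^2n/\{d\log(n+1)\}]^{1/3}$, a quantity which is at least one. ∎

**Proof of Theorem 2.** For part 1, put $f=\widetilde p_n/(\widetilde p_n+p_0)$. Taking $p'=\widetilde p_n$ in $T_n(p_0)$, and $p'=p_0$ in $T_n(\widetilde p_n)$, gives
$$T_n(p_0)\ge\sum_z(\overline p_n-p_0)f,\qquad T_n(\widetilde p_n)\ge\sum_z(\widetilde p_n-\overline p_n)f .$$
Adding these and using the definition of $\widetilde p_n$,
$$2T_n(p_0)+\frac1n\ge\sum_z(\widetilde p_n-p_0)f=\frac12\sum_{z:\,\widetilde p_n+p_0>0}\frac{(\widetilde p_n-p_0)^2}{\widetilde p_n+p_0}\ge h^2(\widetilde p_n,p_0).$$
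Here $T_n(p_0)=\sup_p(P_n-P)f_p^{(1)}$.

For part 2, we use the standard comparison with $p^\circ=(\widehat p_n+p_0)/2$ (van de Geer (2000, Chapter 4)). Concavity of the logarithm and the definition of the MLE give $P_n\log(p^\circ/p_0)\ge0$. Thus
$$(P_n-P)f^{(2)}_{\widehat p_n}\ge P\log(p_0/p^\circ)\ge2h^2(p^\circ,p_0)\ge h^2(\widehat p_n,p_0)/8 .$$
The last step uses $|\sqrt{p^\circ}-\sqrt{p_0}|\ge|\sqrt{\widehat p_n}-\sqrt{p_0}|/4$.

Apply Lemma C.2 with $\delta=\varepsilon/640$. In part $i$, the risk is at most $\varepsilon$ provided that
$$\frac n{\log(n+1)}\ge B_i:=(Cd/\varepsilon)^d\varepsilon^{-3}\Lambda_i^3 .$$
This holds when $n\ge CB_i\log B_i$. Since $\log B_i\le Cd^2\Lambda_i/\varepsilon$, the condition $n\ge(Cd/\varepsilon)^{d+4}\Lambda_i^4$ suffices after increasing $C$. ∎

**Proof of Theorem 3.** Let $X$ have PMF $p_0$, and put $F=-\log p_0$. By Lemma C.1, $H(X)<\infty$. Let $q$ be the least even integer with $q\ge\sqrt{6d/(t\varepsilon)}$. Lemma 1 with $j=q/2$, together with (2.2), shows that $W=(Z+T)/2$ satisfies
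$$H(W)\ge H(X)-d\log2.$$

If $Z\ne T$, put $v=(T-Z)/q$. The points $Z+iv$, $0\le i\le q$, lie in the support. By Definition 1, the sequence $F(Z+iv)-ti^2/2$ is convex. Hence
$$F(W)\le\frac{F(Z)+F(T)}2-\frac{tq^2}8.$$
The Gibbs inequality now gives
$$H(X)-d\log2\le E\,F(W)\le H(X)-\frac{tq^2}8\Pr(Z\ne T).$$
Since $8\log2<6$, it follows that $\Pr(Z\ne T)\le\varepsilon$.

Let $A$ contain one most probable point from each residue class $\gamma$ modulo $q$ that has positive mass. Then $|A|\le q^d$, and
$$p_0(A)\ge\sum_\gamma\sum_{z\in\gamma}\frac{p_0(z)^2}{p_0(\gamma)}=\Pr(Z=T)\ge1-\varepsilon .$$
This proves the first statement. Applying it with $\varepsilon/2$ in (B.1) gives the upper bound on $n^*(\varepsilon,\mathcal P_t)$. The lower bound is part 2 of Theorem 1. ∎

## References

Andrews, G. E. (1963). A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. Amer. Math. Soc.* **106**, 270–279.

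Averkov, G., González Merino, B., Paschke, I., Schymura, M. and Weltge, S. (2017). Tight bounds on discrete quantitative Helly numbers. *Adv. in Appl. Math.* **89**, 76–101.

Balabdaoui, F., Jankowski, H., Rufibach, K. and Pavlides, M. (2013). Asymptotics of the discrete log-concave maximum likelihood estimator and related applications. *J. R. Stat. Soc. Ser. B Stat. Methodol.* **75**, 769–790.

Baraud, Y. (2021). Tests and estimation strategies associated to some loss functions. *Probab. Theory Related Fields* **180**, 799–846.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. U.S.A.* **32**, 331–332.

Bell, D. E. (1977). A theorem concerning the integer lattice. *Stud. Appl. Math.* **56**, 187–188.

Carpenter, T., Diakonikolas, I., Sidiropoulos, A. and Stewart, A. (2018). Near-optimal sample complexity bounds for maximum likelihood estimation of multivariate log-concave densities. In *Conference on Learning Theory*. arXiv:1802.10575.

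Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Learning multivariate log-concave distributions. In *Conference on Learning Theory*. arXiv:1605.08188.

Jankowski, H. and Tian, Y. H. (2018). Estimating a discrete log-concave distribution in higher dimensions. *Statist. Sinica* **28**, 2697–2712.

Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44**, 2756–2779.

Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

Pafis, M. (2026). Discrete log-concavity: Integrability, half-space depth, and random polytopes. arXiv:2612.09896.

van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press, Cambridge.
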